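# Learning the Weights of a Weighted $f$-Divergence Removes the Double-Sampling Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) by stationary distribution correction estimation (DICE) fits a value function by minimizing a convex function of the Bellman error. In practice this error is evaluated on a single transition, which in stochastic environments creates a bias that more data cannot remove. DICE via weighted $f$-divergence repeatedly feeds the biased solution back into its own regularizer. We ask whether the bias accumulates, and prove that it cancels. With the KL divergence and uncapped weights, the policy becomes optimal exponentially fast in every finite Markov decision process and at every fixed regularization strength, even though the value functions may cycle forever. Within a broad class of divergences, only KL has this property. The others, including the two used by the original algorithm, are exact above a finite regularization threshold under coverage and nondegeneracy conditions. With a realizable linear value class and strong enough regularization, even a constant optimization error in every value step leaves no error floor.

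## 1 Introduction

Offline RL learns a policy from logged transitions. DICE methods such as OptiDICE (Lee et al., 2021) do so by penalizing the divergence between the policy's visitation distribution and the data distribution. Duality reduces this problem to one convex minimization over a value function. Anonymous (n.d.) adds a weight $k(s,a)$ to the divergence and repeatedly moves it to the current distribution correction, so that valuable state-actions are penalized less.

However, the dual objective contains an expectation over next states inside a nonlinear function. A dataset supplies one next state per sample, and substituting it gives a risk-seeking objective. This is the double-sampling problem (Baird, 1995). For this reason, Anonymous (n.d., footnote 1) describes its analysis as exact only in deterministic environments. In a stochastic environment, each weight update multiplies in another biased estimate.

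We study what this feedback does to the bias. Existing guarantees for related methods shrink the bias by strengthening the regularization with the target accuracy (Bas-Serrano et al., 2021), or correct the objective or its gradient (Dai et al., 2018; Pacchiano et al., 2021). We show that the weighted algorithm needs neither. At a fixed regularization strength, with every value step biased, it finds an exactly optimal policy. We also determine which divergences guarantee this unconditionally.

## 2 Preliminaries

**Markov decision process (MDP)** We consider finite state and action sets, a transition kernel $T$, an initial distribution $\mu_0$ and a discount $\gamma\in(0,1)$. Action sets may depend on the state. The reward $r(s,a,s')$ has conditional mean $R(s,a)$. States that no policy can reach are discarded. An *edge* is a triple $(s,a,s')$ with $T(s'|s,a)>0$. Define

$$\hat Bv(s,a,s')=\gamma v(s')-v(s),\qquad Bv(s,a)=\mathbb E_{s'}[\hat Bv],\qquad \hat e_\nu=r+\hat B\nu,\qquad e_\nu=R+B\nu .$$

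Let $V^*$ be the optimal value function and $\Delta=-e_{V^*}\ge0$ the action gap. Let $d^\pi$ be the normalized discounted visitation distribution and $J(\pi)=\langle d^\pi,R\rangle$. Fix a deterministic optimal policy $\pi^*$ and write $d^*=d^{\pi^*}$. The Bellman flow equations give

$$\langle d^\pi,Bv\rangle=-(1-\gamma)\langle\mu_0,v\rangle,\qquad J(\pi^*)-J(\pi)=\langle d^\pi,\Delta\rangle. \tag{1}$$

We write $\operatorname{sp}(v)=\max v-\min v$. The noise level $\sigma$ is the largest range of $\hat e_{V^*}$ over the edges of a single state-action pair.

**Data** Pairs are drawn from $d^D>0$ and next states from $T$. Thus $T$ may be the true kernel, in the population limit, or the empirical kernel of a dataset. Put $C^*=\max d^*/d^D$.

**Generators** A *generator* is a strictly convex $f$, continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f'(w)\to\infty$ as $w\to\infty$. Let

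$$f_*(x)=\sup_{w\ge0}\,(wx-f(w)),\qquad g=f_*'.$$

The function $g$ is continuous, rises from $0$ to $\infty$, and is strictly increasing where it is positive. We also require $g(x)=1+x+O(x^2)$ near $0$, which fixes the scale of $f$.

The KL generator $w\log w-w+1$ has $g(x)=e^x$. Anonymous (n.d.) uses $\chi^2$, with $g(x)=\max(0,1+x)$, and relaxed $\chi^2$, with $g(x)=e^x$ for $x\le0$ and $g(x)=1+x$ otherwise.

## 3 Weighted DICE in Stochastic Environments

### 3.1 The iteration with a biased objective

For $\alpha>0$, the single-sample weighted objective is

$$\tilde L_k(\nu)=(1-\gamma)\langle\mu_0,\nu\rangle+\alpha\,\mathbb E_{(s,a)\sim d^D,\,s'\sim T}\Big[k(s,a)\,f_*\Big(\frac{\hat e_\nu(s,a,s')}{\alpha}\Big)\Big]. \tag{2}$$

The unbiased objective has $e_\nu$ in place of $\hat e_\nu$. Starting from $k_0>0$, we alternate

$$\nu_t\in\arg\min_\nu\tilde L_{k_t}(\nu),\qquad k_{t+1}=\min\{k_{\max},\;k_t\,g(e_{\nu_t}/\alpha)\}. \tag{3}$$

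The second step solves the weight regression of Anonymous (n.d., equations (10) and (19)). The advantage $e_{\nu_t}$ is a least-squares regression of $\hat e_{\nu_t}$ on $(s,a)$, as in OptiDICE, so it requires no second sample. Write $m_t=k_td^D$ and $\pi_t(a|s)\propto m_t(s,a)$.

The first-order condition for $\nu_t$ says that $q_t=m_tT\,g(\hat e_{\nu_t}/\alpha)$ is a flow on edges:

$$\sum_{a,s'}q_t(s,a,s')=(1-\gamma)\mu_0(s)+\gamma\sum_{\tilde s,\tilde a}q_t(\tilde s,\tilde a,s)\qquad\forall s. \tag{4}$$

This flow does not follow $T$, since it favors lucky next states. The weights, however, stop moving only where $e_\nu=0$, unless they vanish or reach the cap. That condition involves the true kernel. It suggests that the bias may be absorbed into the sizes of the surviving weights. The difficulty is to control the iteration, which need not settle down.

**Illustrative example** It matters that the advantage is averaged before $g$ is applied. Take two states with uniform $\mu_0$, $d^D$ and transitions. A safe action pays $0.55$. For each $i\in\{1,2\}$, a lottery action pays $1$ if the next state is $i$, and $0$ otherwise. Use KL with $\alpha=1$, $k_0\equiv1$ and no cap. By symmetry, $\nu_t$ is constant across states.

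Each step of (3) multiplies the odds of a lottery against the safe action by $e^{-0.05}<1$. The alternative update $k_{t+1}=k_t\,\mathbb E_{s'}[g(\hat e_{\nu_t})]$ multiplies them by $(1+e)/(2e^{0.55})>1$, and eliminates the optimal action.

### 3.2 Exactness at every regularization strength

**Theorem 1 (KL is exact).** *Let $f$ be KL, $k_{\max}=\infty$ and $\alpha>0$.*

*(i) For every MDP and every $k_0>0$, there are $C,c>0$ such that $J(\pi^*)-J(\pi_t)\le Ce^{-ct}$.*

*(ii) Suppose $k_0\equiv1$ and $\mu_{\min}=\min_s\mu_0(s)>0$. Then*

$$k_t=\exp\big(-t\Delta/\alpha+O(1)\big),\qquad \frac1t\sum_{\tau<t}\nu_\tau=V^*+O(1/t).$$

*Moreover, with $L_D=\log(1/\min d^D)$, for all $t\ge1$,*

$$J(\pi^*)-J(\pi_t)\le\frac{\sigma+\alpha(1+2L_D)}{(1-\gamma)^2\mu_{\min}^2\,t}. \tag{5}$$

*(Proof in Appendix A.)*

Part (i) needs no mixing, no full support of $\mu_0$, and no uniqueness of the optimal policy. Its constants depend on the instance and may be very poor. The explicit bound (5) stays bounded as $\alpha\to0$, where (2) behaves as if the agent could choose its next state. The proof also shows that a cap $k_{\max}\ge1/\min d^D$ is never active.

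**Theorem 2 (Only KL is always exact).** *For every generator other than KL, there are an eight-state MDP with uniform $\mu_0$, a distribution $d^D$, a coefficient $\alpha$ and a constant $k_0$ for which the uncapped iteration has period three and*

$$\inf_t\,[J(\pi^*)-J(\pi_t)]>0.$$

*For KL, there is an MDP on which $\nu_t$ has period three and does not converge. (Proof in Appendix B.)*

Thus the bias can cause oscillations under every divergence. Under KL, the weights depend only on the time average of the advantages. Under any other divergence, they also depend on how the advantages oscillate, and this can keep a suboptimal action alive.

### 3.3 General divergences and capped weights

The next result covers both generators of the original algorithm, together with its cap.

**Theorem 3 (Exactness above a threshold).** *Let $f$ be any generator. Suppose that $\mu_0>0$, that each state has a unique optimal action, and that $d^D$ is the visitation distribution of a behavior policy. Let $k_0\equiv1$ and $k_{\max}>C^*$. There is a finite $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, $J(\pi^*)-J(\pi_t)$ tends to zero exponentially fast. (Proof in Appendix C.)*

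The threshold depends on the instance, but not on a target accuracy. The cap only has to cover the optimal policy.

### 3.4 Function approximation and inexact steps

Let $\mathcal V$ be a linear space of functions containing the constants and $V^*$. Suppose that, for some $K\ge1$,

$$\operatorname{sp}(v)\le K\,\mathbb E_{\mu_0}\big|v-\mathbb E_{\mu_0}v\big|\qquad\forall v\in\mathcal V. \tag{6}$$

For example, take affine functions of features of norm at most one, whose covariance under $\mu_0$ is at least $\lambda I$. Then $K=4/\lambda$ works for any number of states, because $\lambda\operatorname{sp}(v)^2/4\le\operatorname{Var}(v)\le\operatorname{sp}(v)\,\mathbb E|v-\mathbb Ev|$.

Put $\kappa=2K/(1-\gamma)$ and $p_*=\min_s d^D(s,\pi^*(s))/\sum_a d^D(s,a)$.

**Theorem 4 (Only the regression error persists).** *Use KL with $k_0\equiv1$ and no cap. Suppose each $\nu_t\in\mathcal V$ minimizes $\tilde L_{k_t}$ over $\mathcal V$ to within $\mathcal E$. Suppose each weight update uses an estimate of $e_{\nu_t}$ with uniform error at most $\varepsilon$. If $\alpha\ge\kappa\sigma+4\kappa^2(\mathcal E+\varepsilon)$, then for all $n\ge1$,*

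$$J(\pi^*)-J(\pi_n)\le\frac\alpha n\Big(2\kappa\log(2C^*)+\log\frac1{p_*}\Big)+(4\kappa+2)\varepsilon. \tag{7}$$

*The probability of every action with $\Delta(s,a)>(4\kappa+2)\varepsilon$ tends to zero exponentially fast. (Proof in Appendix D.)*

In the fixed-weight bound of Anonymous (n.d., Theorem 2), an objective error $\mathcal E$ leaves a term proportional to $\sqrt{\mathcal E}$. In (7), both $\mathcal E$ and the transition noise affect only the speed of convergence.

## 4 Related Work

With the unbiased objective and no cap, (3) is a $\varphi$-divergence proximal method. Convergence and rates for such methods are classical (Tseng & Bertsekas, 1993; Iusem & Teboulle, 1995). Its KL instance is the penalized form of relative entropy policy search (REPS; Peters et al., 2010). Our contribution concerns the biased objective.

Lee et al. (2021) show that this objective bounds the unbiased one from above, with equality in deterministic MDPs. The closest analysis is that of Bas-Serrano et al. (2021), for the related Q-REPS algorithm. They control the bias through the step size, and their guarantee accumulates the square roots of the optimization errors. They also observe convergence to a suboptimal policy at large step sizes. Dai et al. (2018) and Xu et al. (2025) obtain unbiased objectives through auxiliary functions, and the latter also refine the dataset iteratively. Pacchiano et al. (2021) estimate the gradient of the unbiased REPS dual. We know of no earlier exact convergence result for (2) at fixed $\alpha$ in general stochastic MDPs.

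For KL, a step of (3) multiplies $m_tT$ by $e^{r/\alpha}$ and makes two KL projections: onto the flows (4), and onto the measures that follow $T$. This resembles annealed Sinkhorn with a linear schedule. That algorithm solves only a relaxed transport problem (Chizat, 2024), whereas Theorem 1 leaves no error in the policy.

Our proofs use three familiar ideas: the averaging of errors by KL updates (Azar et al., 2012), the Jensen majorization of iterative scaling (Darroch & Ratcliff, 1972), and the contraction of alternating projections under linear regularity (Bauschke & Borwein, 1993).

## 5 Conclusion and Future Work

Learned divergence weights were introduced to reduce conservatism. We showed that they also remove the double-sampling bias from the policy, and that this holds unconditionally only for KL.

Our results concern alternating updates, without the lower clip and weight penalty used in the original neural implementation. When $T$ is empirical, optimality refers to the empirical MDP. The example in Theorem 2 uses transition-dependent rewards, and we do not claim that its orbit is attracting. Joint stochastic-gradient training and sample complexity bounds remain open.

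## References

Anonymous. Offline reinforcement learning via weighted $f$-divergence. Manuscript under double-blind review, n.d.

M. G. Azar, V. Gómez, and H. J. Kappen. Dynamic policy programming. *JMLR*, 2012.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

J. Bas-Serrano, S. Curi, A. Krause, and G. Neu. Logistic Q-learning. *AISTATS*, 2021.

H. H. Bauschke and J. M. Borwein. On the convergence of von Neumann's alternating projection algorithm for two sets. *Set-Valued Analysis*, 1993.

L. Chizat. Annealed Sinkhorn for optimal transport: Convergence, regularization path and debiasing. arXiv:2408.11620, 2024.

B. Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 1972.

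A. N. Iusem and M. Teboulle. Convergence rate analysis of nonquadratic proximal methods for convex and linear programming. *Mathematics of Operations Research*, 1995.

J. Lee, W. Jeon, B.-J. Lee, J. Pineau, and K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021.

A. Pacchiano, J. Lee, P. Bartlett, and O. Nachum. Near optimal policy optimization via REPS. arXiv:2103.09756, 2021.

J. Peters, K. Mülling, and Y. Altün. Relative entropy policy search. *AAAI*, 2010.

P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 1993.

H. Xu, S. Li, H. Sikchi, S. Niekum, and A. Zhang. An optimal discriminator weighted imitation perspective for reinforcement learning. *ICLR*, 2025.

## A Proof of Theorem 1

Divide rewards and values by $\alpha$, so that $\alpha=1$. Constants $C,c>0$ may change between lines but never depend on $t$.

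The minimizer $\nu_t$ exists and is unique. Indeed, let $q^\circ>0$ be the edge visitation distribution of the uniform policy. By (1), up to a constant the objective is $\sum(m_tTe^re^z-q^\circ z)$ with $z=\hat B\nu$. This is strictly convex and coercive in $z$, and $\hat B$ is injective.

Summing (4) gives $\sum q_t=1$, so Jensen's inequality gives $\sum m_{t+1}\le1$. Discarding the first step if necessary, assume $\sum m_0\le1$. Define

$$\ell_t=-\log m_t\ge0,\qquad Y_t=\sum_{\tau<t}(\nu_\tau-V^*),\qquad h_t=\langle\mu_0,Y_t\rangle.$$

The weight update gives

$$\ell_t=\ell_0+t\Delta-BY_t. \tag{8}$$

Evaluating (8) at a state minimizing $Y_t$, with an optimal action, yields

$$\min Y_t\ge-\max\ell_0/(1-\gamma). \tag{9}$$

### A.1 Part (i)

Let $S_0=\operatorname{supp}\mu_0$ and $b_t=\max(0,-\min_{S_0}\nu_t)$. Let $n$ be the number of states and $M$ the number of edges.

**Lemma 1.** *For $s\in S_0$, we have $\nu_t(s)\le C$ and $\min_a\ell_t(s,a)\le C(1+b_t)$. For every edge $(s,a,s')$,*

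$$\max\Big\{\ell_t(s,a),\ \min_{a'}\ell_t(s',a')\Big\}\le C\big(1+b_t+\ell_{t+1}(s,a)\big). \tag{10}$$

*Proof.* Put $\lambda=-\log q_t\ge0$. By definition,

$$\lambda(s,a,s')=\ell_t(s,a)+\nu_t(s)-\gamma\nu_t(s')+O(1),\qquad \mathbb E_{s'}[\lambda]=\ell_{t+1}(s,a)+O(1). \tag{11}$$

Fix an edge $\xi=(s,a,s')$ and put $\theta=(1-\gamma)q_t(\xi)/M$. We claim that $s$ is reachable from $S_0$ through edges of flow at least $\theta$. Let $U$ be the set of states not reachable in this way, and let $Q$ be the total flow on edges starting in $U$. Summing (4) over $U$ gives $Q\le\gamma Q+\gamma M\theta$. Hence $Q\le\gamma q_t(\xi)<q_t(\xi)$, so $s\notin U$.

By (4), every edge is followed by an edge carrying at least $\gamma/M$ times its flow. We therefore obtain an infinite path $\xi_j=(s_j,a_j,s_{j+1})$ that starts in $S_0$, contains $\xi$ among its first $n$ edges, and satisfies $\lambda(\xi_j)\le\lambda(\xi)+C(1+j)$. Sum the first identity of (11) along this path with weights $\gamma^j$. The values telescope, giving

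$$\nu_t(s_0)+\sum_{j\ge0}\gamma^j\ell_t(s_j,a_j)\le C(1+\lambda(\xi)). \tag{12}$$

Since $\ell_t\ge0$ and $\nu_t(s_0)\ge-b_t$,

$$\ell_t(s,a)\le C(1+b_t+\lambda(\xi)). \tag{13}$$

A state $s\in S_0$ has an outgoing edge of flow at least $(1-\gamma)\mu_0(s)/M$. Starting the path with this edge, (12) and (13) prove the first two claims.

The second identity of (11) and $\lambda\ge0$ give $\lambda(s,a,s')\le C(1+\ell_{t+1}(s,a))$ for every successor $s'$. Apply (13) to this edge and to the edge of largest flow out of $s'$. This proves (10). ∎

**Lemma 2.** *Let $\bar b_t=\max_{t\le\tau\le t+n}b_\tau$. For every pair $(s,a)$,*

$$Y_t(s)+t\Delta(s,a)\le C\big(1+\bar b_t+\ell_{t+n}(s,a)\big). \tag{14}$$

*Proof.* Start with $W_0=\{(s,a)\}$. To form $W_{j+1}$, consider each successor state $s'$ of a pair in $W_j$. If $W_j$ has no pair at $s'$, add one minimizing $\ell_{t+n-j-1}(s',\cdot)$. Applying (10) at most $n$ times shows that

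$$\ell_{t+n-j}\le C\big(1+\bar b_t+\ell_{t+n}(s,a)\big)\quad\text{on }W_j,\qquad 0\le j\le n.$$

Each $W_j$ has at most one pair per state, so $W_n$ is closed under transitions. It defines a deterministic policy starting at $(s,a)$. By (8), the expected discounted sum of $\ell_t$ under this policy is at least $Y_t(s)+t\Delta(s,a)$, because $\ell_0,\Delta\ge0$. The bound on $W_n$ now gives (14). ∎

Since $\nu_t\le C$ on $S_0$,

$$h_{t+1}\le h_t+C-cb_t. \tag{15}$$

For each $s\in S_0$, apply (14) with an action minimizing $\ell_{t+n}(s,\cdot)$. Lemma 1 then gives $h_t\le C(1+\bar b_t)$. Summing (15) over $n+1$ steps, we get

$$h_{t+n+1}\le h_t+C-c\bar b_t\le(1-c')h_t+C'$$

for some $c'\in(0,1)$. Thus $h_t$ is bounded above. It is bounded below by (9), so (15) shows that $b_t$ is bounded. Now (14) and (9) give $m_t(s,a)\le Ce^{-ct}$ whenever $\Delta(s,a)>0$.

Let $d$ be the visitation distribution of the policy that is uniform over optimal actions. By (8) and (1),

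$$\langle d,\ell_t\rangle=\langle d,\ell_0\rangle+(1-\gamma)h_t\le C.$$

Hence $m_t\ge c$ on the support of $d$. At each state visited under $d$, therefore, $\pi_t$ takes a suboptimal action with probability at most $Ce^{-ct}$. A trajectory stays in these states until its first suboptimal action. The probability of such an action by step $j$ is thus at most $(j+1)Ce^{-ct}$. Discounting and applying (1) proves (i).

### A.2 Part (ii)

Define

$$Z_t(y)=\sum m_tT\exp(\hat e_{V^*+y}),\qquad G_t(y)=(1-\gamma)\langle\mu_0,y\rangle+\log Z_t(y). \tag{16}$$

Minimizing $\tilde L_{k_t}(V^*+y+b)$ over constants $b$ gives $G_t(y)$ plus a term independent of $y$. So $y_t=\nu_t-V^*$ minimizes $G_t$. Also $Z_t(y_t)=\sum q_t=1$.

Let $\bar s$ maximize $Y_t$, put $u=(1-\gamma)\max(0,Y_t(\bar s))$, and take $y=-u\mathbf 1_{\bar s}$. Then $\hat By\le u\mathbf 1\{s=\bar s\}$. If $u>0$, (8) gives $m_t(\bar s,a)e^u\le d^D(\bar s,a)$. Since $\hat e_{V^*}\le\sigma$, we obtain $Z_t(y)\le2e^\sigma$. Using $G_t(y_t)\le G_t(y)$ and $u\ge(1-\gamma)h_t$,

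$$h_{t+1}\le\big(1-(1-\gamma)\mu_{\min}\big)h_t+\frac{\sigma+1}{1-\gamma}.$$

As $h_0=0$, it follows that $h_t\le(\sigma+1)/((1-\gamma)^2\mu_{\min})$. Combining $\mu_{\min}\operatorname{sp}(Y_t)\le h_t-\min Y_t$ with (9) gives

$$\operatorname{sp}(Y_t)\le\frac{\sigma+1+L_D}{(1-\gamma)^2\mu_{\min}^2}.$$

Thus $Y_t$ is bounded, which proves the two asymptotic statements. Finally, (8) implies

$$\pi_t(a|s)\le\frac{d^D(s,a)}{d^D(s,\pi^*(s))}\exp\big(-t\Delta(s,a)+\operatorname{sp}(Y_t)\big). \tag{17}$$

Multiply by $e^{t\Delta(s,a)}$, sum over $a$ and apply Jensen's inequality. This gives $t\,\mathbb E_{a\sim\pi_t}\Delta(s,a)\le L_D+\operatorname{sp}(Y_t)$ at every state. Applying (1) and restoring $\alpha$ proves (5). ∎

## B Proof of Theorem 2

Take $\alpha=1$ and read time indices modulo three. Let $\Pi=\{x\in\mathbb R^3:\sum_tx_t=0\}$. For $x\in\Pi$, let $\phi(x)$ be the unique number satisfying

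$$\prod_{t=0}^2g(x_t+\phi(x))=1. \tag{18}$$

Monotonicity gives $|\phi(x)|\le\|x\|_\infty$. Expanding the logarithm of (18) then gives $\phi(x)=O(|x|^2)$ near zero.

If $\phi\equiv0$, then $g(y)g(y')g(-y-y')=1$ for all $y,y'$. This implies $g(y+y')=g(y)g(y')$, so $g=\exp$ and $f$ is KL. Otherwise, fix $x$ with $\phi(x)\ne0$. The function $\tau\mapsto\phi(\tau x)$ is $O(\tau^2)$ and is not identically zero on $(0,1]$, so it is not affine there. Choose $0<\tau_1<\tau_2<\tau_3\le1$ such that the points $(\tau_i,\phi(\tau_ix))$ are not collinear.

**States and values** For a small $\delta\in(0,\tau_1)$, let the states index the vertices $\eta^s$ of a regular octagon in $\Pi$, centered at zero, with $\eta^{s_*}=-\delta x$. Write $\omega=1-\gamma$. We will arrange that

$$\nu_t(s)=\eta^s_t/\omega.$$

The shift $(\Sigma\eta)_t=\eta_{t+1}$ rotates $\Pi$ by $120^\circ$. The vectors from $\eta^s$ to its two neighbors make angles $\pm112.5^\circ$ with $\eta^s$. Hence $\Sigma\eta^s$ is a strictly positive combination of these two vectors. The sum $\beta^\circ$ of its coefficients is independent of $s$ and $\delta$.

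**Actions** An action at $s$ is specified by a number $b$ and coefficients $\beta_{s'}\ge0$, $s'\ne s$, with sum $|\beta|>0$. Put

$$z=-\eta^s+\sum_{s'}\beta_{s'}(\eta^{s'}-\eta^s),\qquad R=\phi(z). \tag{19}$$

The action moves to $s'$ with probability $\omega\beta_{s'}/\gamma$ and otherwise stays at $s$. Staying pays $b$, and moving pays $b-\gamma(b-R)/(\omega|\beta|)$. For small $\omega$ this is a valid action, with mean reward $R$ and advantage $e_{\nu_t}=R+z_t$. By (18), the recursion $p_{t+1}=p_tg(R+z_t)$ has a positive three-periodic solution.

On the staying edge, $\hat e_{\nu_t}=b-\eta^s_t$. On the moving edges, $\hat e_{\nu_t}\to-\infty$ as $\omega\to0$, provided that

$$b-R>2|\beta|\,\delta|x|. \tag{20}$$

Give such an action mass $p_t$ and divide (4) by $\omega$. The contributions of the moving edges tend to zero. The net outflow contributed by the staying edge tends to the *profile*

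$$v_t=p_t\,g(b-\eta_t^s).$$

**Realizing profiles** Fix $\Lambda>2\beta^\circ|x|$ and set $b=\Lambda\delta$. We claim that, for small enough $\delta$, every $v$ near $(1,1,1)$ is the profile of an action satisfying (20).

Given $v$, define $p_t=v_t/g(b-\eta^s_t)$ and $e_t=g^{-1}(p_{t+1}/p_t)$. Let $z$ be $e$ minus its mean. Since $\prod_tg(e_t)=1$, this mean equals $\phi(z)$. For $v=(1,1,1)$, expansion gives $e_t=\eta^s_{t+1}-\eta^s_t+O(\delta^2)$, so

$$z+\eta^s=\Sigma\eta^s+O(\delta^2),\qquad R=O(\delta^2).$$

For small $\delta$, therefore, (19) holds with positive coefficients on the two neighbors and $|\beta|=\beta^\circ+O(\delta)$. Inequality (20) holds as well. Fix such a $\delta$. Both properties persist for nearby $v$ by continuity, proving the claim.

**Solving the flow equations** Choose three linearly independent profiles $v^1,v^2,v^3$ near $(1,1,1)$ whose average is $(1,1,1)$. Give each state the three corresponding actions, with masses $m_t(s,i)=\theta_{s,i}p^{s,i}_t$.

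Equations (4), divided by $\omega$, form a linear system of 24 equations in the 24 unknowns $\theta_{s,i}$. As $\omega\to0$, it converges to

$$\sum_i\theta_{s,i}v^i_t=1/8.$$

This system is invertible, with solution $\theta_{s,i}=1/24$. For small $\omega$, the exact system is therefore invertible with a positive solution.

Add three test actions $a_1,a_2,a_3$ at $s_*$. Action $a_i$ moves only to the opposite vertex, with coefficient $(\tau_i-\delta)/(2\delta)$, and has $b=R$. By (19), its mean reward is $\phi(\tau_ix)$. Fix a sufficiently small $\omega$, and then give these actions sufficiently small positive periodic masses. This perturbs only the right-hand side of the system, so the solution stays positive.

Now (4) holds at every time, and so does the weight update. Each $\nu_t$ minimizes the convex objective. It is the only minimizer, because the staying edges make the objective strictly convex near $\nu_t$. Taking $d^D\propto m_0$ makes $k_0$ constant.

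Finally,

$$\Delta(s_*,a_i)=-\phi(\tau_ix)-BV^*(s_*,a_i),$$

and the last term is affine in $\tau_i$. By the choice of the $\tau_i$, these gaps cannot all vanish. A suboptimal action therefore has positive periodic probability at an initial state, and (1) proves the first claim.

For KL, the same construction with any $x\ne0$ and no test actions gives the stated value cycle. ∎

## C Proof of Theorem 3

Put $\epsilon=1/\alpha$, $u=\epsilon\nu$ and $\bar m=k_{\max}d^D$. Define

$$\rho(m)=(1-\gamma)\mu_0+B^\top m,\qquad \Psi(m)=\sum\Big(d^*\log\frac{d^*}m-d^*+m\Big),$$

$$\mathcal K=\{m:\ 0<m\le\bar m,\ \Psi(m)\le\Psi(d^D)+1\}.$$

On $\mathcal K$, all masses are bounded above, and the masses of optimal pairs are bounded away from zero. Constants below are uniform over $\mathcal K$ and independent of $\epsilon$.

The rows of $B$ at optimal pairs form an invertible matrix $B_*=\gamma T_{\pi^*}-I$. By Jensen's inequality, $H_m=\hat B^\top\operatorname{diag}(mT)\hat B$ is therefore uniformly positive definite on $\mathcal K$. The quantity $N=N(m)=(\rho^\top H_m^{-1}\rho)^{1/2}$ is thus comparable to $|\rho|$. Let $m^+$ be the next iterate from $m\in\mathcal K$, and suppose $N+\epsilon$ is small.

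**Linearization** The gradient of $\epsilon\tilde L$ in $u$ is $\rho+H_mu+O(\epsilon+|u|^2)$. It points strictly outward on a sphere of radius $C(N+\epsilon)$. By convexity, minimizers exist and all lie inside this sphere. Consequently $m^+>0$ and

$$u=u^0+O(\epsilon+N^2),\qquad m^+=m^0+O(\epsilon+N^2), \tag{21}$$

where $u^0=-H_m^{-1}\rho$ and $m^0=\min\{\bar m,\,m(1+Bu^0)\}$.

**Contraction of the flow residual** Equip real vectors on edges with the norm $\|z\|^2=\sum z^2/(mT)$. Let $\mathcal F$ be the affine space defined by (4), and let $\mathcal C=\{wT:w\le\bar m\}$. Negative entries are allowed in both. Direct minimization shows that:

- the squared distance from $wT$ to $\mathcal F$ is $\rho(w)^\top H_m^{-1}\rho(w)$;
- the projection of $z_0=mT$ onto $\mathcal F$ is $z_1=mT(1+\hat Bu^0)$;
- the projection of $z_1$ onto $\mathcal C$ is $z_2=m^0T$.

We first find $\bar z\in\mathcal F\cap\mathcal C$ with $\|\bar z-z_0\|\le CN$. Choose $v$ supported on optimal pairs with $B^\top v=-\rho$, so that $|v|\le CN$. For $\theta=C_1N$, set

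$$w=m+\theta(d^*-m)+(1-\theta)v.$$

Then $\rho(w)=0$. Since $d^*<\bar m$ in every coordinate, $w\le\bar m$ when $C_1$ is large and $N\le1/C_1$. On suboptimal pairs $w-m=-\theta m$, so $\sum(w-m)^2/m\le CN^2$. Take $\bar z=wT$.

The projection inequalities give

$$\|z_1-z_2\|^2\le N^2-\|z_2-z_0\|^2,\qquad \langle z_1-z_2,\bar z-z_2\rangle\le0.$$

Since $z_1-z_0$ is orthogonal to $\mathcal F$,

$$N^2=\langle z_1-z_0,\bar z-z_0\rangle\le\langle z_1-z_2,z_2-z_0\rangle+\langle z_2-z_0,\bar z-z_0\rangle\le CN\|z_2-z_0\|.$$

It follows that $\operatorname{dist}(z_2,\mathcal F)\le(1-c)N$. Using (21) and $H_{m^+}=H_m+O(N+\epsilon)$,

$$N(m^+)\le(1-c)N+C(\epsilon+N^2).$$

So there is $C_2$ such that, for small $\epsilon$, $N(m)\le C_2\epsilon$ implies $N(m^+)\le C_2\epsilon$.

**Approach to the optimum** Assume $N\le C_2\epsilon$. Then $u=O(\epsilon)$, and

$$x=\epsilon e_\nu=-\epsilon\Delta+B(u-\epsilon V^*)=O(\epsilon).$$

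Clipping cannot increase $\Psi$, because $d^*\le\bar m$. Using $B^\top(m-d^*)=\rho=O(\epsilon)$,

$$\Psi(m^+)-\Psi(m)\le\langle m-d^*,x\rangle+O(\epsilon^2)=-\epsilon\langle m,\Delta\rangle+O(\epsilon^2).$$

On $\mathcal K$ we have $\Psi(m)\le C|m-d^*|\le C(\langle m,\Delta\rangle+|\rho|)$. The last step uses the positive gaps and the invertibility of $B_*$. Therefore

$$\Psi(m^+)\le(1-c\epsilon)\Psi(m)+C\epsilon^2.$$

For small $\epsilon$, the set $\mathcal K\cap\{N\le C_2\epsilon\}$ is thus invariant. It contains $m_0=d^D$, since $\rho(d^D)=0$. Moreover $\limsup_t\Psi(m_t)\le C\epsilon$. Taking $\epsilon$ smaller if necessary, we have $m_t<\bar m$ from some time $t_0$ onward, so the cap is inactive from then on.

**Elimination of suboptimal actions** Put $U_j=\sum_{t_0\le t<t_0+j}(u_t-\epsilon V^*)$. Since $\log g(x)=x+O(x^2)$,

$$\log m_{t_0+j}-\log m_{t_0}=-j\epsilon\Delta+BU_j+O(j\epsilon^2).$$

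On optimal pairs the left side is bounded. Inverting $B_*$ gives $|U_j|\le C+Cj\epsilon^2$. Hence

$$\log m_{t_0+j}(s,a)\le C-j\epsilon\big(\Delta(s,a)-C\epsilon\big).$$

Choose $\epsilon$ so that $C\epsilon$ is below the smallest positive gap. Suboptimal masses then decay exponentially, while optimal masses stay bounded away from zero. Equation (1) completes the proof. ∎

## D Proof of Theorem 4

Rescale so that $\alpha=1$. The hypothesis implies

$$\sigma^2/4+\mathcal E+\varepsilon\le1/(4\kappa^2). \tag{22}$$

Use $Y_t$, $h_t$, $y_t$ and $G_t$ from Appendix A, and note that $Y_t,y_t\in\mathcal V$. Since $\mathcal V$ contains the constants, the observation after (16) shows that $y_t$ minimizes $G_t$ over $\mathcal V$ to within $\mathcal E$.

Fix $n$. For $t\le n$, the inexact updates give

$$\big|\log(m_t/d^D)+t\Delta-BY_t\big|\le n\varepsilon. \tag{23}$$

Define

$$\psi_t=(1-\gamma)h_t+\log\sum m_t-n\varepsilon,\qquad \Lambda=\log(2C^*)+2n\varepsilon.$$

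**The potential controls the accumulated error** Let $X=B(Y_t-h_t)$, which has mean zero under $d^*$ by (1). From (23), $d^D\ge d^*/C^*$ and $\mathbb E_{d^*}e^X\ge1$, we get

$$\psi_t+\Lambda\ge\log\big(2\,\mathbb E_{d^*}e^X\big)\ge\log\mathbb E_{d^*}e^{\max(X,0)}\ge\tfrac12\mathbb E_{d^*}|X|.$$

The function $Y_t-h_t$ is the value of $\pi^*$ for the reward $-X$. Hence $\mathbb E_{\mu_0}|Y_t-h_t|\le\mathbb E_{d^*}|X|/(1-\gamma)$. By (6),

$$\operatorname{sp}(Y_t)\le\kappa(\psi_t+\Lambda). \tag{24}$$

**The potential stays bounded** For $\theta\in[0,1]$, Jensen's inequality and approximate optimality give

$$\psi_{t+1}\le(1-\gamma)h_t+G_t(-\theta Y_t)+\mathcal E+\varepsilon-n\varepsilon.$$

Hoeffding's lemma states that $\log\mathbb Ee^W\le\mathbb EW+b^2/8$ when $W$ has range at most $b$. Applying it to the next state at each pair, and using $\Delta\ge0$,

$$\log Z_t(-\theta Y_t)\le\frac{(\sigma+\theta\operatorname{sp}(Y_t))^2}8+\log\sum m_te^{-\theta BY_t}.$$

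By (23), $m_te^{-BY_t}\le d^De^{n\varepsilon}$. Hölder's inequality therefore bounds the last sum by $(\sum m_t)^{1-\theta}e^{\theta n\varepsilon}$. Altogether,

$$\psi_{t+1}\le(1-\theta)\psi_t+\frac{(\sigma+\theta\operatorname{sp}(Y_t))^2}8+\mathcal E+\varepsilon.$$

Suppose $\psi_t\le\Lambda$, as holds at $t=0$. Then $\operatorname{sp}(Y_t)\le2\kappa\Lambda$ by (24). Choose $\theta=1/(2\kappa^2\Lambda)\le1$. By (22),

$$\psi_{t+1}\le\Lambda-\frac1{4\kappa^2}+\frac{\sigma^2}4+\mathcal E+\varepsilon\le\Lambda.$$

By induction, $\operatorname{sp}(Y_n)\le2\kappa\Lambda$. Equation (23) now yields

$$\pi_n(a|s)\le\frac{d^D(s,a)}{d^D(s,\pi^*(s))}\,(2C^*)^{2\kappa}\exp\Big(-n\big[\Delta(s,a)-(4\kappa+2)\varepsilon\big]\Big).$$

This proves the exponential decay. Applying Jensen's inequality as after (17), using (1) and restoring $\alpha$ proves (7). ∎
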